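# Optimal convergence balls for superlinear methods with n evaluations under a center-Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest convergence ball that can be guaranteed for a real or complex scalar equation in terms of the center-Lipschitz constant $L_0$ of the derivative alone. We admit all deterministic superlinear methods that use $n$ values of the function or its first derivative per step, are not told $L_0$, and do not leave the ball. The supremal radius is $(1-\exp(-\Theta(2^n)))/L_0$ in the real case and $(2/\sqrt5-\exp(-\Theta((3/2)^n)))/L_0$ in the complex case. Both rates are attained by methods of order at least eight. The examples proving optimality satisfy the hypotheses of Argyros and George (Arab. J. Math. 4, 2015). If the ordinary Lipschitz constant is at most $\kappa L_0$ and any finite $n$ is allowed, the constant $2/\sqrt5$ increases by only $\Theta(\kappa^{-1}\log\kappa)$ as $\kappa\to\infty$.

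**Mathematics Subject Classification** 65H05 · 65Y20 · 30C45

## 1 Introduction

This paper deals with the computation of a simple solution $x^*$ of

$$F(x)=0,\tag{1.1}$$

where $F:D\subseteq S\to S$ is differentiable and $S$ is $\mathbb R$ or $\mathbb C$. We write $U(v,r)$ and $\bar U(v,r)$ for open and closed balls in $S$, and $[x,y;F]$ for the divided difference, with $[x,x;F]=F'(x)$. A local convergence theorem provides a radius $r$ such that a method is well defined and converges from every point of $U(x^*,r)$, provided that $\bar U(x^*,r)\subseteq D$.

Argyros and George [2] give such a theorem, with the same radius in both fields, for a method with five evaluations per step. The method begins with

$$y_k=x_k-\tfrac23F'(x_k)^{-1}F(x_k),\tag{1.2}$$

and continues with a Jarratt-type substep and a Hermite interpolation substep. The main hypotheses are that, for $x,y\in D$,

$$|F'(x^*)^{-1}(F'(x)-F'(x^*))|\le L_0|x-x^*|,\tag{1.3}$$

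$$|F'(x^*)^{-1}(F'(x)-F'(y))|\le L|x-y|.\tag{1.4}$$

Their radius is smaller than the radius $r_A=2/(2L_0+L)$ for Newton's method [1], which refines the classical value $2/(3L)$ [9, 10].

Such radii can be very small. For $F(x)=x+x^{p+1}/(p+1)$ on $\bar U(0,1)$ we have $L_0=1$ and $L=p$, so $r_A\to0$ as $p\to\infty$. We therefore ask how large a radius of the form $\lambda/L_0$ can be if any method is allowed, and how many evaluations it costs.

An *equation of size* $\lambda$ is a differentiable function $F:D=\bar U(x^*,r)\to S$ with $F(x^*)=0\ne F'(x^*)$ that satisfies (1.3) with $L_0=\lambda/r$.

A *method with $n$ evaluations* is a deterministic rule that, given $x$, makes at most $n$ successive requests and returns the next iterate $T(x)$. Each request asks for one value of $F$ or of $F'$. All choices depend only on $x$ and on the earlier answers in that step. In particular, the method is not told $L_0$, $r$ or $x^*$. No continuity or invariance of the rule is assumed.

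A method has *normalized radius* $\lambda$ if, for every equation of size $\lambda$ and every $x_0\in U(x^*,r)$, all evaluation points and iterates lie in $D$ and the iterates converge to $x^*$. It is *superlinear* if $T(x)-x^*=o(|x-x^*|)$ for each such equation. Let $\rho_S(n)$ be the supremum of the normalized radii of superlinear methods with $n\ge2$ evaluations. We prove that

$$\rho_{\mathbb R}(n)=1-e^{-\Theta(2^n)},\qquad \rho_{\mathbb C}(n)=\frac2{\sqrt5}-e^{-\Theta((3/2)^n)}.\tag{1.5}$$

Here $\Theta(t)$ denotes a quantity between two positive absolute multiples of $t$. Thus the two fields differ both in the limiting radius and in the cost of approaching it.

The corresponding question for the order was posed by Kung and Traub [7] and settled by Colbrook [4]. Traub and Woźniakowski [11] studied optimal radii of interpolatory iterations, and Wasilkowski [12] proved obstructions to global convergence. We know of no earlier determination of the rates in (1.5).

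The number $2/\sqrt5$ is classical in the theory of starlike functions. It goes back to MacGregor [8]. Fournier [5] showed that it is the largest $\lambda$ for which $|f'-1|<\lambda$ forces a normalized holomorphic function on the unit disc to be starlike. Our Lemmas 2.1 and 3.1 are quantitative extensions of these facts in the presence of interpolation data. Comparing functions that a method cannot distinguish is also a standard device; see [3, 4, 12].

Section 2 constructs the methods, and Sect. 3 proves that their rates cannot be improved. Examples follow in Sect. 4.

## 2 Local convergence on nearly optimal balls

We begin with some parameters and functions. The letters $c,C$ and the symbol $O$ refer to positive absolute constants, which may change from line to line. Set

$$\lambda_{\mathbb R}=1,\qquad q_{\mathbb R}=2,\qquad \lambda_{\mathbb C}=2/\sqrt5,\qquad q_{\mathbb C}=3/2,$$

$$h(\mu)=\frac\pi2-\arcsin\mu-\arcsin\frac\mu2 .$$

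Then $h(\lambda_{\mathbb C})=0$, and $-3\le h'\le-1$ on $[0,9/10]$.

Let $\phi$ be holomorphic near the closed unit disc, with $|\phi(z)|\le|z|$ on that disc. Let $\lambda_{\mathbb C}\le\nu\le9/10$, $F(0)=0$ and $F'=1+\nu\phi$. For $|y|\le1$ define

$$A=2\int_0^1\phi(t)\,dt,\qquad B=\int_0^1\phi(1+t(y-1))\,dt,$$

$$w=\frac{F(1)}{[1,y;F]}=\frac{1+\nu A/2}{1+\nu B},\qquad \alpha=\frac\pi2-|\arg w| .$$

Thus $\alpha$ is the angle at which the direction $-w$ enters the disc at $1$. Since $|A|,|B|\le1$ and $|\arg(1+v)|\le\arcsin|v|$ for $|v|<1$, we have

$$\frac14\le|w|\le15,\qquad \alpha\ge h(\nu)+\frac{1-|A|}3+\frac{1-|B|}3.\tag{2.1}$$

The identity $2w=1+(1+\nu B)^{-1}+\nu(A-B)(1+\nu B)^{-1}$ gives $|w|\sin\alpha=\operatorname{Re}w\ge\frac12-5|A-B|$. Hence

$$\alpha\le1/60\quad\Longrightarrow\quad|A-B|\ge1/20.\tag{2.2}$$

If $A\ne0$, put $a=A/|A|$, $\omega=\phi/z$ and $u=1-\operatorname{Re}(\bar a\omega)$. The function $u$ is nonnegative and harmonic, and

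$$1-|A|=\int_0^12t\,u(t)\,dt,\qquad |a-\omega|^2\le2u,\qquad 1-|\omega|^2\le2u.\tag{2.3}$$

Finally, expanding the square shows that

$$0\le15t\le\sin\alpha\quad\Longrightarrow\quad|1-tw|^2\le1-t^2/16.\tag{2.4}$$

We also use Carleson's embedding theorem [6, Chap. II]. If a positive measure $m$ on the unit disc satisfies $m(U(\xi,t))\le2t$ for all $|\xi|=1$ and $t>0$, then

$$\int|f|^2dm\le C\int_{|z|=1}|f|^2|dz|\qquad(f\in H^2).$$

Arc length on a line segment is such a measure.

**Lemma 2.1** *There is an absolute $c_0\in(0,1)$ with the following property. If $\nu=\lambda_{\mathbb C}$, $|\phi|<1$ on the closed disc and $\delta=|1-y|\le c_0$, then $\alpha\ge c_0\delta^{2/3}$.*

*Proof* By decreasing $c_0$, we may assume that both $\alpha$ and $\delta$ are as small as the argument requires. By (2.1), $1-|A|\le3\alpha$ and $1-|B|\le3\alpha$. Put $b=B/|B|$.

Harnack's inequality gives $u(t)\ge(1-t)u(0)/2$, so $u(0)\le18\alpha$ by (2.3). With (2.2), this yields

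$$|\omega(0)-b|\ge1/50,\qquad 1-|\omega(0)|^2\le36\alpha.$$

Define

$$\Phi=\frac{b+\omega}{b-\omega},\qquad \Psi=\Phi-i\operatorname{Im}\Phi(0).$$

Then $\operatorname{Re}\Psi>0$, $|\Phi(0)|\le100$ and $0<\Psi(0)\le C\alpha$.

The mean of $|\phi-b|^2$ on the segment $I=[1,y]$ is at most $2(1-|B|)\le6\alpha$. Also $|\omega-\phi|\le\delta$ on $I$. So on at least half of $I$,

$$|\omega-b|\le\tau:=4\sqrt\alpha+\delta,\qquad |\Psi|\ge2/\tau-101\ge1/\tau .$$

The function $f=\tau\Psi/(1+\tau\Psi)$ has modulus at least $1/2$ there. It satisfies $|f|^2\le\operatorname{Re}f$ on the closed disc. Therefore

$$\frac\delta8\le\int_I|f|^2|dz|\le C\int_{|z|=1}\operatorname{Re}f\,|dz|\le C\tau\Psi(0)\le C\alpha(\sqrt\alpha+\delta).$$

For small $\alpha$ the last term can be absorbed, and we obtain $\delta\le C\alpha^{3/2}$. □

We now define the methods. Let $0<\varepsilon\le1/4$, and let $m$ be the least integer with $q_S^{m-1}\ge\log_2(1/\varepsilon)$. An *$\varepsilon$-stage* maps $x$ to itself if $F(x)=0$, and otherwise to the point $y_m$ defined as follows. For $S=\mathbb R$,

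$$y_1=x-\frac{2\varepsilon}3\frac{F(x)}{F'(x)},\qquad y_{j+1}=x-\frac{x-y_j}{\sqrt{3(1-F(y_j)/F(x))}}.\tag{2.5}$$

For $S=\mathbb C$, with $\gamma=c_0/100$ and $t_j=\gamma^3\varepsilon^{(2/3)^{j-1}}$,

$$y_0=x,\qquad y_{j+1}=x-t_{j+1}\frac{F(x)}{[x,y_j;F]}.\tag{2.6}$$

In both cases a stage uses $m+1$ evaluations.

**Theorem 2.2** *For $0<\varepsilon\le1/4$ there is a method with at most $\log_{q_S}\log(1/\varepsilon)+C$ evaluations that has normalized radius $\lambda_S-\varepsilon$. For every equation of this size and every $x_0\in U(x^*,r)$, its iterates satisfy*

$$|x_{k+1}-x^*|\le2^{-9}L_0^7\,|x_k-x^*|^8.\tag{2.7}$$

*Proof* Let $x\in U(x^*,r)$ and $0<L_0|x-x^*|\le\lambda_S-\varepsilon$. We first show that an $\varepsilon$-stage stays in $\bar U(x^*,|x-x^*|)$ and multiplies the error by at most an absolute constant $\sigma\in[23/24,1)$. The formulas are affine invariant. We may thus assume that $x^*=0$, $x=1$ and

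$$|F'(z)-1|\le(\lambda_S-\varepsilon)|z|\qquad(|z|\le1).$$

Let $S=\mathbb R$ and $s_j=1-y_j$. Since $\frac12\le F(1)\le\frac32$ and $\varepsilon\le F'(1)\le2$, we have $\varepsilon/6\le s_1\le1$. For $0<s\le1$, integration gives $s^2/2\le F(1)-F(1-s)\le2s$, and so

$$s^2/3\le1-F(1-s)/F(1)\le4s.$$

Hence $\sqrt{s_j/12}\le s_{j+1}\le1$. It follows that $12s_m\ge(2\varepsilon)^{2^{1-m}}\ge1/2$, that is, $0\le y_m\le23/24$.

Let $S=\mathbb C$ and $\nu=\lambda_{\mathbb C}$, and let $\alpha_j$ be the angle belonging to $y_j$. By (2.1), $\alpha_0\ge\varepsilon/2$, so $\sin\alpha_0\ge15t_1$. If $j\ge1$ and $y_0,\dots,y_j$ lie in the closed disc, then $t_j/4\le|1-y_j|\le15t_j\le c_0$. Lemma 2.1 gives

$$\sin\alpha_j\ge\frac{c_0}{6}t_j^{2/3}\ge15\gamma t_j^{2/3}=15t_{j+1}.$$

By (2.4) and induction, $|y_j|^2\le1-t_j^2/16$ for $1\le j\le m$. Since $t_m\ge\gamma^3/2$, the assertion about a stage follows.

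Put $\varepsilon_1=(1-\sigma)\lambda_S$ and fix $N$ with $\sigma^N\le1/4$. One step of the method consists of one $\varepsilon$-stage, then $N$ $\varepsilon_1$-stages, then three Newton steps. The first stage makes the $\varepsilon_1$-stages applicable, and only its cost depends on $\varepsilon$.

After the stages, the error $e$ satisfies $e\le|x_k-x^*|/4$ and $L_0e\le1/4$. By (1.3), a Newton step replaces such an error by at most

$$\frac{3L_0e^2}{2(1-L_0e)}\le2L_0e^2\le\frac e2.$$

Three Newton steps leave an error of at most $(2L_0)^7e^8$. This proves (2.7) and convergence. □

**Remark 2.3**

1. Condition (1.4) was not used.
2. Each further Newton step doubles the guaranteed order. Any fixed order therefore changes only the additive constant in Theorem 2.2.

## 3 Limits on the radius of convergence

We shall make a method believe that the equation is linear while its starting point is close to the boundary of the ball. For $1/2\le\mu\le\lambda_{\mathbb C}$, the symbols $a,b,w$ now denote

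$$a=ie^{i\arcsin(\mu/2)},\qquad b=-ie^{-i\arcsin\mu},\qquad w=\frac{1+\mu a/2}{1+\mu b}.$$

Put $\vartheta=\pi/2+h(\mu)$ and $\ell(z)=(1+\mu b)(z-1+w)$. Direct computation gives

$$b=ae^{i\vartheta},\qquad w=\sqrt{\frac{1-\mu^2/4}{1-\mu^2}}\;e^{i(\pi/2-h(\mu))},\qquad 1\le|w|\le2.\tag{3.1}$$

**Lemma 3.1** *There is an absolute $C_0$ such that the following holds for all sufficiently small $\eta>0$, uniformly in $\mu$. Put $\Lambda=\log(1/\eta)$. Let finitely many requests, each for one value of $F$ or $F'$, be placed at points $z_j=1-s_j$ of the closed unit disc, where*

$$|s_j|\le\eta^{(3/2)^j},\qquad \operatorname{Re}s_j\le\sqrt\eta\,|s_j|\qquad(j=1,2,\dots).\tag{3.2}$$

*Then there is a function $F$, holomorphic near the closed disc, that gives the same answers as $\ell$ and satisfies*

$$F(0)=0,\quad F'(0)=1,\quad F(1)=\ell(1),\quad F'(1)=\ell'(1),\quad \max_{|z|\le1}|F'(z)-1|\le\mu+C_0\eta\Lambda .$$

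*If there are no requests, then also $|F''|\le C/\eta$ on the closed disc.*

*Proof* Write $s=1-z$, so that $\operatorname{Re}s\ge0$ on the disc. Put $d_j=|s_j|$, with $d_j=0$ if there is no $j$th request.

*Step 1: separating the requests.* Let

$$P_0=\eta,\qquad P_1=\eta^2,\qquad P_2=\eta^{5/2}.$$

Let $J$ be the largest element of $\{0,1,2\}$ such that $d_j>P_j$ for $1\le j\le J$. Put $\Sigma=\sum_{j>J}d_j$. By (3.2),

$$\Sigma\le3\eta^2\ \ (J=0),\qquad \Sigma\le3\eta^{5/2}\ \ (J=1),\qquad \Sigma\le2\eta^{27/8}\ \ (J=2).\tag{3.3}$$

In particular $\Sigma/d_j\le3\sqrt\eta$ for $j\le J$. If $J=2$, then also $d_2/d_1\le\eta^{1/4}$.

For $j\le J$ we define a functional $M_j$ and a number $\tau_j$. If the request is for $F'$, let $M_j(f)=f(z_j)$ and $\tau_j=1$. If it is for $F$, let $M_j(f)$ be the mean of $f$ on $[1,z_j]$ and $\tau_j=1/2$. Then $M_j(s)=\tau_js_j$. If $G(1)=0$, the function $\ell+G$ answers request $j$ correctly exactly when $M_j(G')=0$.

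*Step 2: a first approximation.* For real $\theta\ne0$ define

$$g_\theta(s)=\frac{|\theta|}{s+\frac s{1+s}+i\operatorname{sgn}\theta},$$

and let $g_0=0$. On $\operatorname{Re}s\ge0$ the denominator has positive real part except at $s=0$, where it equals $\pm i$. On this half-plane we therefore have $\operatorname{Re}g_\theta\ge0$ and

$$|g_\theta(s)|\le\frac{C|\theta|}{1+|s|},\qquad |g_\theta'(s)|\le C|\theta|,\qquad g_\theta(s)=-i\theta+2|\theta|s+O(|\theta||s|^2).\tag{3.4}$$

Set $\beta_j=0$ for $j>J$, and otherwise

$$\beta_1=-2\vartheta\tau_1\frac{\operatorname{Im}s_1}{P_0},\qquad \beta_2=-2|\beta_1|\tau_2\frac{\operatorname{Im}s_2}{P_1}.$$

Then

$$|\beta_1|\le Cd_1/\eta\le C\eta^{1/2},\qquad |\beta_2|\le2|\beta_1|d_2/\eta^2\le2\eta^{1/4}|\beta_1|.\tag{3.5}$$

With $\theta_0=\vartheta-\beta_1>0$, $\theta_1=\beta_1-\beta_2$ and $\theta_2=\beta_2$, define

$$\chi(z)=\sum_{l=0}^2g_{\theta_l}(s/P_l),\qquad \phi(z)=az\,e^{-\chi(z)},\qquad G_0(z)=\mu\int_1^z(\phi(v)-b)\,dv .$$

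We have $|\phi(z)|\le|z|$ and $(\ell+G_0)'=1+\mu\phi$. Since $\chi(1)=-i\vartheta$, we have $\phi(1)=b$ and $G_0(1)=G_0'(1)=0$. By (3.4),

$$(\ell+G_0)(0)=\mu a\int_0^1t\,(1-e^{-\chi(t)})\,dt=O(\eta\Lambda).\tag{3.6}$$

Moreover $|G_0''|\le K:=C(1+\sum_l|\theta_l|/P_l)$ on the disc. For $J=0,1,2$, the number $K$ is $O(\eta^{-1})$, $O(\eta^{-3/2})$ and $O(\eta^{-7/4})$, respectively. Hence (3.3) gives

$$K\Sigma=O(\eta).\tag{3.7}$$

*Step 3: the requests $j\le J$ are nearly satisfied.* For $l\ge j$, (3.5) gives $|\theta_l|P_l\le C\eta d_j$. By the first bound in (3.4), the $l$th term of $\chi$ then contributes at most $C|\theta_l|P_l\Lambda/d_j=O(\eta\Lambda)$ to $M_j(\chi)$. For $l<j$ we use the expansion in (3.4). Whenever the functional in question is defined, this gives

$$M_1(\chi+i\vartheta)=i\beta_1+2\theta_0\tau_1\frac{s_1}{P_0}+O\Big(\frac{d_1^2}{P_0^2}+\eta\Lambda\Big),$$

$$M_2(\chi+i\vartheta)=i\beta_2+2|\theta_1|\tau_2\frac{s_2}{P_1}+O\Big(\frac{d_2}{P_0}+|\theta_1|\frac{d_2^2}{P_1^2}+\eta\Lambda\Big).$$

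Since $d_1/P_0\le\eta^{1/2}$ and $d_2/P_1\le\eta^{1/4}$, both remainders are $O(\eta\Lambda)$. Now replace $\theta_0$ by $\vartheta$, $|\theta_1|$ by $|\beta_1|$, and $s_j$ by $i\operatorname{Im}s_j$. By (3.2) and (3.5) this costs $O(\eta)$, and the explicit terms then cancel.

On $[1,z_j]$ we have $|\chi+i\vartheta|\le C(d_j/P_0+|\beta_1|)=O(\sqrt\eta)$. So on this segment

$$\phi=bz\,e^{-(\chi+i\vartheta)}=b-b(\chi+i\vartheta)+O(\eta).$$

We conclude that

$$M_j(G_0')=O(\eta\Lambda)\qquad(j\le J).\tag{3.8}$$

*Step 4: the requests $j>J$.* Define

$$Q=\prod_{j>J,\ d_j>0}\Big(\frac{s-s_j}{s+\bar s_j+d_j}\Big)^2 .$$

For $\operatorname{Re}s\ge0$, each denominator has modulus at least $|s-s_j|$ and at least $(|s|+d_j)/4$. It differs from its numerator by a constant of modulus at most $3d_j$. Thus

$$|Q|\le1,\qquad |1-Q|\le C\Sigma/|s|,\qquad |Q'|\le C\Sigma/|s|^2 .$$

Consequently, if $G(1)=0$ and $|G'|\le K_1|s|$ on the disc, then

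$$|(QG)'-G'|\le CK_1\Sigma.\tag{3.9}$$

Put $G_1=QG_0$. Both $G_1$ and $G_1'$ vanish at $1$ and at each $z_j$ with $j>J$. By (3.7) and (3.9), $G_1-G_0$ and its derivative are $O(\eta)$ on the disc.

*Step 5: exact correction.* We seek a linear combination $E$ of the $J+2$ functions

$$Qe_j\ \ (1\le j\le J),\qquad Qs^2,\qquad Qs^3,\qquad\text{where } e_j=\frac{s^2}{s+d_j},$$

such that $F=\ell+G_1+E$ satisfies

$$M_j(G_1'+E')=0\ \ (j\le J),\qquad F(0)=0,\qquad F'(0)=1 .$$

By (3.6), (3.8) and Step 4, the right-hand side of this linear system is $O(\eta\Lambda)$.

We have $|e_j'|\le\min\{2,2|s|/d_j\}$. By (3.9), all $J+2$ functions have bounded derivatives, and replacing $Q$ by $1$ changes the matrix of the system by $O(\sqrt\eta)$. After this replacement the matrix has the following properties.

- The number $|M_j(e_j')|$ equals $|s_j|/|s_j+d_j|$ or $|s_j||s_j+2d_j|/|s_j+d_j|^2$. In either case it is at least $1/2$.
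- If $J=2$, then $M_2(e_1')=O(d_2/d_1)=O(\eta^{1/4})$.
- The numbers $M_j((s^2)')$ and $M_j((s^3)')$ are $O(\eta^{3/2})$.
- The values and derivatives of $s^2,s^3$ at $z=0$ form a matrix whose determinant has modulus $1$.

Up to $O(\eta^{1/4})$, the matrix is therefore block triangular, with bounded entries and determinant of modulus at least $1/4$. So the system has a solution with coefficients $O(\eta\Lambda)$.

The function $E$ and its derivative vanish at $1$ and at each $z_j$ with $j>J$. Hence $F$ answers all requests correctly, and $F'=1+\mu\phi+O(\eta\Lambda)$ on the disc. If there are no requests, then $J=0$ and $Q=1$, so $|F''|\le C/\eta$. □

**Theorem 3.2** *Suppose that a method with $n$ evaluations has normalized radius $\lambda$. Suppose also that for $F(x)=x$ there is an $x_0\ne0$ with $|T(x_0)|\le|x_0|/2$, as there is for every superlinear method. Then*

$$\lambda\le\lambda_S-\exp(-Cq_S^n).$$

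*For $S=\mathbb R$, it suffices that the method have this radius on the equations that also satisfy (1.4) with $L=L_0$.*

*Proof* Let $\varepsilon>0$ be any number with $\lambda\ge\lambda_S-\varepsilon$. It suffices to prove that $\varepsilon\ge\exp(-Cq_S^n)$, and we may assume that $\varepsilon$ is small.

Run one step on $F(x)=x$ from $x_0$, adding redundant requests at $x_0$ if necessary. Write the evaluation points as $x_0(1-\zeta_j)$ for $1\le j\le n$, and the output as $x_0(1-\zeta_{n+1})$. Then

$$|\zeta_{n+1}|\ge1/2.\tag{3.10}$$

We use the following comparison. Let $\ell(z)=\beta(z-1+w)$ with $\beta w\ne0$. Let $F$ have the zero $0$ and be an equation of size $\lambda$ on $\bar U(0,r)$ for all $r>1$ close to $1$. Suppose that the first $k$ requests, moved to the points $1-w\zeta_j$, lie in $\bar U(0,1)$ and receive the same answers from $F$ and $\ell$. Then

$$|1-w\zeta_{k+1}|\le1.\tag{3.11}$$

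Indeed, substitute $z=1-w+wx/x_0$ and multiply by $x_0/(\beta w)$. This turns $\ell$ into the identity, and $F$ into an equation of size $\lambda$ with $x_0$ in the interior of its ball. The method chooses the same first $k+1$ points for both functions. Hence $|1-w\zeta_{k+1}|\le r$, and we let $r\downarrow1$.

*The real case.* For $\varepsilon\le\eta<1/16$ define

$$F(0)=0,\qquad F'(z)=\max\{2\eta,\,1-\nu|z|\},\qquad \nu=\frac{1-2\eta}{1-\eta/2}<1-\eta\le\lambda .$$

For $r>1$ close to $1$, this function satisfies (1.3) and (1.4) with $L=L_0=\lambda/r$. On $[1-\eta/2,1]$ it coincides with its tangent $\ell$ at $1$, and

$$\frac1{4\eta}\le w=\frac{F(1)}{2\eta}\le\frac1{2\eta}.$$

By (3.11), if $\zeta_1,\dots,\zeta_k\in[0,\eta^2]$, then $\zeta_{k+1}\in[0,8\eta]$.

Put $\eta_0=\varepsilon$ and $\eta_{k+1}=\sqrt{8\eta_k}$. This sequence increases. If $\eta_n<1/16$, induction gives $0\le\zeta_{n+1}\le8\eta_n<1/2$, contrary to (3.10). Hence $\eta_n=8(\varepsilon/8)^{2^{-n}}\ge1/16$, that is,

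$$\varepsilon\ge8\cdot2^{-7\cdot2^n}.$$

*The complex case.* Let $C_1=12(C_0+2)$, and let $\eta_*$ be a sufficiently small absolute constant. Starting from $\eta_0=\varepsilon$, and as long as $\eta_k\le\eta_*$, define

$$\eta_{k+1}=(C_1\eta_k\Lambda_k)^{2/3},\qquad\text{where }\Lambda_k=\log(1/\eta_k).$$

Thus $\eta_k\le\eta_{k+1}^{3/2}$. We claim that if $k\le n$ and $\eta_0,\dots,\eta_k\le\eta_*$, then

$$|\zeta_{k+1}|\le\tfrac12\eta_{k+1}^{3/2}.\tag{3.12}$$

Assume the claim for smaller indices. Put $\eta=\eta_k$, $\mu=\lambda_{\mathbb C}-(C_0+2)\eta\Lambda_k$ and $\alpha=h(\mu)$. Then $2\alpha\le\frac12C_1\eta\Lambda_k\le\sqrt\eta$. With $w$ from (3.1), consider the lens

$$\mathcal L=\{\zeta:\ |1-w\zeta|\le1,\ |1-\bar w\zeta|\le1\}.$$

For $\zeta\in\mathcal L$, both $\operatorname{Re}(w\zeta)$ and $\operatorname{Re}(\bar w\zeta)$ are at least $|w\zeta|^2/2$. Their sum is at most $2\alpha|w\zeta|$. Hence

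$$|\zeta|\le2\alpha,\qquad \operatorname{Re}(w\zeta)\le\sqrt\eta\,|w\zeta|,\qquad \operatorname{Re}(\bar w\zeta)\le\sqrt\eta\,|w\zeta|.\tag{3.13}$$

Suppose that one of $\zeta_1,\dots,\zeta_{k+1}$ lies outside $\mathcal L$, and let $\zeta_m$ be the first. The numbers $s_j=w\zeta_{m-j}$, $1\le j<m$, satisfy

$$|s_j|\le\eta_{m-j}^{3/2}\le\eta^{(3/2)^j}.$$

Together with (3.13), this gives (3.2). Lemma 3.1 supplies an $F$ that answers these requests as $\ell$ does and has

$$\max_{|z|\le1}|F'(z)-1|\le\lambda_{\mathbb C}-2\eta\Lambda_k<\lambda .$$

By continuity and the Schwarz lemma, $F$ has size $\lambda$ on slightly larger discs. So (3.11) gives $|1-w\zeta_m|\le1$. Applying the lemma to the numbers $w\bar\zeta_{m-j}$ and using $\overline{F(\bar z)}$ gives $|1-\bar w\zeta_m|\le1$ as well. This is a contradiction. Thus $\zeta_{k+1}\in\mathcal L$, and (3.13) proves (3.12).

By (3.10) and (3.12), there is a first $k\le n$ with $\eta_k>\eta_*$. For $j<k$ we have

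$$\Lambda_{j+1}=\tfrac23\Lambda_j(1-\xi_j),\qquad \xi_j=\frac{\log(C_1\Lambda_j)}{\Lambda_j},\qquad \Lambda_j\ge(\tfrac32)^{k-1-j}\log\frac1{\eta_*}.$$

Since $\eta_*$ is small, the last inequality gives $\sum_{j<k}\xi_j\le1/2$. Therefore

$$\log\frac1{\eta_*}>\Lambda_k\ge\frac12\Big(\frac23\Big)^k\log\frac1\varepsilon ,$$

and $\varepsilon\ge\exp(-C(3/2)^n)$. □

**Corollary 3.3** *For all $n\ge2$,*

$$\exp(-Cq_S^n)\le\lambda_S-\rho_S(n)\le\exp(-cq_S^n).$$

*Proof* The left inequality is Theorem 3.2. The right one follows from Theorem 2.2 for large $n$. For the remaining $n$, Newton's method gives $\rho_S(n)\ge1/4$, and we decrease $c$. □

We next measure what condition (1.4) adds. For $\kappa\ge1$, restrict the equations to those satisfying (1.4) with $L=\kappa L_0$. Let $R_S(\kappa)$ be the supremum of the normalized radii, on this class, of superlinear methods with any finite number of evaluations.

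**Theorem 3.4** *We have $R_{\mathbb R}(\kappa)=1$ for all $\kappa\ge1$. For all sufficiently large $\kappa$,*

$$c\,\frac{\log\kappa}\kappa\le R_{\mathbb C}(\kappa)-\frac2{\sqrt5}\le C\,\frac{\log\kappa}\kappa .$$

*Proof* The real statement follows from Theorems 2.2 and 3.2.

For the complex upper bound, apply Lemma 3.1 with no requests, $\mu=\lambda_{\mathbb C}$ and $\eta=C_2/\kappa$. Let $\lambda>\lambda_{\mathbb C}+C_0\eta\Lambda$. If the absolute constant $C_2$ is large, then $F(z)$ and $\overline{F(\bar z)}$ belong to the restricted class of size $\lambda$ on slightly larger discs. Here $w=2i$. Suppose a method has normalized radius $\lambda$ on this class. By the comparison (3.11), its first nonzero $\zeta_j$ would satisfy both $|1-2i\zeta_j|\le1$ and $|1+2i\zeta_j|\le1$, which is impossible. So (3.10) fails, and the method is not superlinear.

For the lower bound, put $\alpha_*=c_1\kappa^{-1}\log\kappa$ with $c_1$ small, and $\lambda=\nu=\lambda_{\mathbb C}+\alpha_*$. Normalize as in the proof of Theorem 2.2, so that $F'=1+\nu\phi$, $|\phi(z)|\le|z|$ and $|\phi'|\le\kappa$. Use the notation of Sect. 2 with $y=1$. We claim that $\alpha\ge\alpha_*$.

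Otherwise, (2.1) and (2.2) give $|a-\phi(1)|\ge1/25$ for large $\kappa$. At $t_*=1-1/(100\kappa)$ we have $|\omega(t_*)-\phi(1)|\le1/50$. Hence $u(t_*)\ge1/5000$ by (2.3). Harnack's inequality gives

$$u(t)\ge u(t_*)\frac{1-t_*}{2(1-t)}\qquad(0\le t\le t_*).$$

By (2.3), $1-|A|\ge c\kappa^{-1}\log\kappa$. Since $h(\nu)\ge-3\alpha_*$, (2.1) now gives $\alpha\ge\alpha_*$ for small $c_1$, a contradiction.

By (2.4), a Newton step damped by the factor $\alpha_*/30$ multiplies the error by at most a constant below $1$ that depends only on $\kappa$. A fixed number of these steps, followed by one full Newton step, gives a superlinear method with normalized radius $\lambda$. □

**Remark 3.5**

1. The functions used in Theorem 3.2 have Lipschitz derivatives and satisfy $|F'(x)/F'(x^*)|\le2$. They therefore meet the remaining conditions of [2, Theorem 2.1], with $L_1=L_2=L_0/2$, $L_3=L_4=L/2$ and $M=2$. In the complex case, $L/L_0$ is finite for each example but is not bounded uniformly.
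2. Theorem 3.2 only asks that the error be halved once, on one linear equation. As the radius approaches its limit, this costs as many evaluations as order eight on all equations, up to an additive constant.

## 4 Numerical examples

**Example 4.1** For $0<\lambda<1$ and $0<p<1$, define $F$ on $\bar U(0,1)$ by

$$F(0)=0,\qquad F'(z)=1+\lambda z\,\frac{p-z}{1-pz}.$$

This is an equation of size $\lambda$ in either field, and $F(1)/F'(1)\to(1+\lambda/2)/(1-\lambda)$ as $p\to1$. Let $0<t\le1$ and $\lambda>(4-2t)/(4+t)$. Taking first $p$ and then $x_0$ close to $1$, we find that $x_0-tF(x_0)/F'(x_0)$ leaves the ball. So Newton's method has normalized radius at most $2/5$. Every method that evaluates at the point (1.2), including that of [2], has normalized radius at most $4/7$.

**Example 4.2** For $F(x)=\sin x$ on $\mathbb R$ we may take $x^*=0$ and $L_0=L=1$. The radius reported in [2] is $0.0082$, and $r_A=2/3$. From the same constant $L_0$, the methods of Theorem 2.2 obtain the radius $1-\varepsilon$. For $F(x)=x+x^{p+1}/(p+1)$ they obtain $\lambda_S-\varepsilon$ for every $p$, whereas $r_A=2/(p+2)$.

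Table 1 gives the cost $m+1$ of the $\varepsilon$-stage. The rest of a step has a cost independent of $\varepsilon$. That constant is large and has not been optimized, since the methods are designed to establish the rates.

**Table 1** Evaluations in one $\varepsilon$-stage

| $\varepsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
|---|---|---|---|---|
| $S=\mathbb R$ | 5 | 6 | 7 | 8 |
| $S=\mathbb C$ | 7 | 9 | 11 | 12 |

## 5 Conclusion

We considered deterministic superlinear methods that use values of $F$ and $F'$, are not told $L_0$, and stay in the ball. A radius depending only on $L_0$ can approach, but cannot reach, $1/L_0$ on the line and $2/(\sqrt5L_0)$ in the plane. Coming within $\varepsilon/L_0$ of these limits takes $\log_2\log(1/\varepsilon)+O(1)$ and $\log_{3/2}\log(1/\varepsilon)+O(1)$ evaluations per step, respectively. We have not determined the exact values of $\rho_S(n)$, nor the complex rate in $n$ when $L/L_0$ is fixed.
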